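# Two Rounds and a Large Pool Give Reliable Computing at Bounded Expected Cost with Colluding Rational Workers

Claude

*Autonomous unpublished manuscript*

## Abstract

A master needs the result of one task from a pool of $n$ rational workers. The pool is partitioned in advance into unknown colluding groups, possibly a single one. Computing costs a group $c$, and verifying costs the master $V$. A worker can be paid at most $S>c$, and can be fined at most $F$ for an answer proved wrong. Fernández Anta, Georgiou and Mosteiro obtain the correct result with probability 1 at an expected cost linear in $V$.

We let the master commit to random allocation and private messages. For $n>c/(S-c)$, we give a two-round mechanism without fines in which honesty is the only equilibrium behavior, for every partition. Its expected cost is below
$$c+\frac{cS}{S-c}+\frac{cV}{nS},$$
which is bounded when $n=\Omega(V)$. In contrast, every one-round mechanism costs at least $2c\sqrt{V/(S+F)}$, and we find the exact one-round optimum for $S\ge 2c$. As $V\to\infty$, the constant $c+cS/(S-c)$ is optimal, for any number of rounds, among mechanisms whose allocation, messages and verification do not depend on the answers. This last bound assumes that workers know the round number, must expect no loss when first asked, and can fabricate distinct wrong answers.

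## 1 Introduction

**Motivation.** A company that buys computation over the Internet has two ways to discourage fabricated results. It can verify them, which uses the scarce resources that led it to outsource. It can also compare the answers of several workers, but those workers may all belong to one owner. If nothing is known about collusion, comparison seems useless, and the cost of a reliable result seems bound to be proportional to the cost of verifying. This paper shows that it need not be.

**Background and Prior/Related Work.** Yurkewych, Levine and Rosenberg [16] argued that, under collusion, auditing a single worker is more cost-effective than redundancy. The closest work to ours is by Fernández Anta, Georgiou and Mosteiro [4], who require a unique equilibrium for unknown colluding groups. In their contractor scenario with a tunable number of workers [4, Theorem 3], the master hires one worker and verifies with probability just above $c/S$ or $c/(S+F)$. The cost approaches
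$$\min\Big\{c+\frac{cV}{S},\; S+\frac{cV}{S+F}\Big\}. \tag{1}$$
This is the best choice among the games and reward models they consider. We keep their guarantee and enlarge the class of mechanisms.

Belenkiy et al. [1] combine rewards, fines and bounties. Pham, Khouzani and Cid [13] optimize contracts under bounded fines and costly audits, and they study collusion in [10]. Dong et al. [3] and Kong et al. [11] induce two contractors to betray each other, which requires that the two do not act as a single player. Zhang and Wang [17] check an answer against a randomly chosen second server. Their sufficient checking probability is $c/((1-\alpha)(S+F))$ for a colluding fraction $\alpha$, and it exceeds 1 as $\alpha\to1$. Gao, Wright and Leyton-Brown [5] show, in a peer-grading model, that comparing reports can increase the need for spot checks.

Several of our tools come from earlier work.

- Spreading good behavior from rare private signals goes back to Rubinstein [14] and to Carlsson and van Damme [2]. It is used for unique implementation in [6, 12].
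- Ichihashi, Li and Zou [8] obtain unique effort from non-colluding agents through monitoring hierarchies and confidential assignments.
- Making a team's pay depend on a common outcome is classical [7].
- Szajda, Lawson and Owen [15] use Poisson-type replication so that holding several copies of a task does not help an adversary. Our first round has a similar distribution.
- The summation in Lemma 6 adapts the critical path argument of Kajii and Morris [9]; see also [12].

The new difficulty is that a single mechanism must work for every way in which workers may pool their signals, costs and payments.

**Framework.** As in [4], the task has one correct answer, which cannot be guessed. A group pays for the computation once, rewards and fines apply to each worker, and a fine requires a failed verification. There is only one task, so reputation plays no role. The master commits to its mechanism, as in the game $0{:}n$ of [4].

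Unlike in [4], the master may select workers at random, send them private messages, use several rounds, and choose any payment rule within the limits $S$ and $F$. Groups also have more freedom, since their members may return different answers. Informally, a mechanism is *reliable* if, for every partition, all equilibrium answers are correct and no group expects a loss when first asked. It is *oblivious* if the answers affect only the payments and the accepted result.

**Contributions.** Let $D=S+F$ and $C^*=c+cS/(S-c)$. The following results hold in the model of Section 2.

**1.** For $n>c/(S-c)$, a reliable oblivious mechanism with two rounds and no fines has expected cost below $C^*+cV/(nS)$ (Theorem 8). Every reliable mechanism costs at least $c+cV/(nD)$. For fixed $c,S,F$, the optimal cost is therefore $\Theta(1+V/n)$, whereas (1) is $\Theta(1+V)$.

**2.** As $V\to\infty$, every reliable oblivious mechanism costs at least $C^*-o(1)$, whatever the pool size and the number of rounds. Without obliviousness, the lower bound is $2c-o(1)$ (Theorem 9).

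**3.** For $S\ge2c$, the optimal one-round cost is exactly $\min_{1\le m\le n}\{mc+cV/(mD)\}$. This expression is a lower bound for all $S>c$ (Theorem 7), so bounded cost requires a second round.

For example, take $c=1$, $S=F=2$ and $V=n=10^4$. Then (1) equals 2502, the one-round optimum is 100, and two rounds cost less than 3.5. These savings concern expensive verification. If $V\le2D$, a single worker is still optimal among one-round mechanisms.

**Paper Structure.** Section 2 fixes the model. Section 3 analyzes two games and derives conditions that reliable mechanisms must satisfy. Section 4 turns this analysis into the theorems, and Section 5 lists open questions.

## 2 Definitions

**Game Definition.** The $n$ workers are partitioned into *groups*, which are the players. The partition is unknown to the master and is fixed before the master tosses its coins.

A *mechanism* is a publicly known, finite, randomized procedure with one or more rounds. In each round the master sends the task to a nonempty set of workers not asked before. Each of them learns the round number, may receive a private message, and answers within that round. The master observes which answers are equal. If it *verifies*, it also learns which are correct. Its actions depend only on these observations and its coins. The mechanism is *oblivious* if the sets asked, the messages and the decision to verify depend on the coins alone.

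The *view* of a group records which of its members have been asked, in which rounds, and with which messages. Its *first view* is its view in the first round in which a member is asked. We consider only views of positive probability.

A group may compute in any round in which a member is asked. For each member asked, it submits one of the following:

- the correct answer, provided that the group has computed;
- a wrong value common to all groups;
- a wrong value private to the group, such as a random string.

A *plan* specifies the behavior of a group from a given first view onward. The *honest* plan computes at once and submits only correct answers.

**Equilibrium Definition.** A group maximizes its expected total payment, minus $c$ if it computes. A mechanism is *reliable* if the following hold for every partition.

- **(R1)** In every mixed Nash equilibrium (NE), all answers are correct with probability 1.
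- **(R2)** Under honest play, the expected payment to a group, given any first view, is at least $c$.

The games are finite, so equilibria exist. Our mechanisms satisfy (R2) strictly, as [4] requires. Their analysis compares each plan with the honest one and uses no knowledge of the other groups. It therefore also applies if groups know only their own membership, or have only the common wrong value, as in [4]. Among our lower bounds, only Lemma 6 uses private wrong values.

**Payoffs Definition.**

| Symbol | Meaning | In [4] |
|---|---|---|
| $c>0$ | cost of computing, per group | $WC_T$ |
| $S>c$ | largest reward, per worker | $WB_A=MC_A$ |
| $F\ge0$ | largest fine, per worker | $WP_C$ |
| $V>0$ | cost of verifying | $MC_V$ |

We write $D=S+F$. A worker who is not asked receives 0. A worker whose answer is verified to be wrong receives an amount in $[-F,S]$. Any other asked worker receives an amount in $[0,S]$.

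In the run where all groups are honest, let $N$ be the number of workers asked, $T\ge0$ the total payment, and $Z$ the indicator of verification. Their joint distribution does not depend on the partition. Put $\nu=\mathbf E[N]$ and $\rho=\mathbf P(Z=1)$. The *cost* of the mechanism is $\mathbf E[T]+\rho V$. The master's utility in [4] is a fixed benefit minus this cost.

## 3 Equilibria Analysis

### 3.1 Hiding a Leader

Both of our games compare answers with that of a secret leader. The workers receive numbered tickets, and the leader has the smallest. A group should learn little about whether it contains the leader, even after pooling its tickets.

Fix $\delta,p\in(0,1)$ and $\theta\in(0,1]$. Set
$$q=1-\frac{\delta}{2n},\qquad h=\Big\lceil\frac{2n}{\delta}\ln\frac2\delta\Big\rceil,\qquad H=\lceil h/\delta\rceil ,$$
so that $q^n(1-q^h)\ge1-\delta$. The master makes the following *draw*.

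1. Choose a leader $L$ uniformly from the pool. Its ticket is an independent uniform $B\in\{1,\dots,H\}$.
2. Make each other worker a *follower* independently with probability $\theta$. Follower $i$ gets ticket $\min\{B+Y_i,H+1\}$. The $Y_i$ are independent, with $\mathbf P(Y_i=d)=(1-q)q^{d-1}$ for $d\ge1$.
3. Decide to *audit* with probability 1 if $B\le h$, and with probability $p$ otherwise.

The audit probability lies in $[p,p+\delta]$. The leader and the followers are asked in round 1, and each is told only its ticket. The *level* of a round-1 view is its smallest ticket. At levels at most $h$, an audit is certain.

**Lemma 1.** *Let a group $G$ of size $g$ have a round-1 view with $j\ge1$ tickets and level $y>h$. Let $\pi$ be the probability that $L\notin G$, given this view. Then*
$$j\pi\ge(1-\delta)(n-g)\,\theta\,(1-\pi).$$

*Proof.* First suppose that the group sees its tickets $t_i$ without the cap $H+1$. If $y>H$, then $\pi=1$ and there is nothing to prove. Otherwise put, with $0^0=1$,
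$$w=\frac1{nH}\,\theta^{j-1}(1-\theta)^{g-j}(1-q)^{j-1}q^{\sum_i(t_i-y)}.$$
If $L\in G$, then $B=y$ and $L$ is the only holder of ticket $y$. Hence
$$\mathbf P(\text{view},\,L\in G)\le wq^{-(j-1)}\le wq^{-n}.$$
If $L\notin G$, then $B=y-1-e$ for some $0\le e\le y-2$. Using $y-1\ge h$ and $1-q^j\le j(1-q)$,
$$\mathbf P(\text{view},\,L\notin G)=w(n-g)\theta(1-q)\sum_{e=0}^{y-2}q^{je}\ge w(n-g)\theta\,\frac{1-q^h}{j}.$$
Therefore
$$j\,\mathbf P(\text{view},\,L\notin G)\ge(1-\delta)(n-g)\theta\,\mathbf P(\text{view},\,L\in G).$$
A capped view of level above $h$ is a disjoint union of uncapped views of level above $h$. Summing over them proves the lemma. ∎

We analyze both games by *induction on the level*. Views do not depend on answers, so in an NE a group uses only optimal plans at each first view. If a group of level $y$ does not contain the leader, then the leader's group has level $B<y$. To show that only the honest plan is used at level $y$, we may thus assume that a leader outside the group answers correctly.

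### 3.2 The Game with One Round

The master fixes $m\ge2$ workers and makes the draw on this smaller pool, with $\theta=1$. In an audit it verifies, pays $S$ for each correct answer, and fines $F$ for each wrong one. Otherwise it pays an amount $r$ to each follower who agrees with the leader, and nothing to the others. The leader is paid only in an audit.

**Lemma 2.** *Let $m\le n$ satisfy $m=1$ or $m\ge S/(S-c)$. For every $\varepsilon>0$, some reliable oblivious one-round mechanism has $\mathbf E[T]\le mc+\varepsilon$ and $\rho\le c/(mD)+\varepsilon$.*

*Proof.* The case $m=1$ is the usual single-worker contract (cf. [13]). Take a small $\eta>0$, and take $p$ slightly above $c/D$ with $pS\le c+\eta<S$. With probability $p$, verify and pay $S$ or $-F$. Otherwise pay the amount $r\in[0,S]$ for which $pS+(1-p)r=c+\eta$. A wrong answer loses $pD>c$ in expectation.

Now let $m\ge S/(S-c)$, so that $m\ge2$ and $(1-1/m)S\ge c$. Take $p$ slightly above $c/(mD)$ with $pS<c$, and take $0<\eta\le pS/m$. Define $b=(1-p)r$ by
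$$pS+(1-1/m)\,b=c+\eta .$$
Since $pS<c+\eta\le(1-1/m)S+pS/m$, we have $0<r\le S$.

Consider a group with $g$ of the $m$ workers, at level $y$. Assume inductively that an outside leader is correct. The honest plan then earns the largest possible payment for every outcome of the draw. Computing and submitting a wrong answer is strictly worse, because an audit has positive probability.

Suppose that the group does not compute. If $y\le h$, it loses $gD>c$ in payments. If $y>h$, it loses $gD$ in an audit, and it loses $gr\le gD$ when there is no audit and the leader is outside. Lemma 1 gives $\pi\ge(1-\delta)(1-g/m)$. The expected loss is thus at least
$$g(pD+b\pi)\ge\varphi(g)-\delta mS,\qquad\text{where }\ \varphi(g)=g\big(pD+b(1-g/m)\big).$$
The function $\varphi$ is concave, with $\varphi(1)=c+\eta+pF>c$ and $\varphi(m)=mpD>c$. For small $\delta$, the loss exceeds $c$ for every $g$. This proves (R1).

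For (R2), the honest payment is $gS>c$ if $y\le h$. If $y>h$, its expectation is at least
$$pgS+b(g-1+\pi)\ge g(c+\eta)-\delta S,$$
which exceeds $c$ for small $\delta$.

Finally, $\mathbf E[T]\le m(c+\eta)+\delta mS$ and $\rho\le p+\delta$. ∎

### 3.3 The Game with Two Rounds

The previous game hires many workers on every run. We now hire only a few, and involve the rest of the pool only in an audit. The master makes the draw on the whole pool and collects the round-1 answers.

- *Without an audit*, it pays $S$ to each follower who agrees with the leader.
- *In an audit*, it asks all remaining workers in round 2 and then verifies the leader's answer. If that answer is correct, it pays $S$ to every worker who returned it.

All other payments are zero.

A small group is deterred by the chance that the leader is an outsider. A large group probably contains the leader, but then a wrong answer from the leader cancels the audit payment of all its members. The parameters below make these two effects add up to at least $c$ for every group size.

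**Lemma 3.** *The two-round game is reliable if*
$$\theta=\frac{c}{(1-\delta)\,n\,(S-c)}\le1\qquad\text{and}\qquad p>\frac{c}{nS}.$$

*Proof.* Fix an NE. Consider a group $G$ of size $g$ with $j\ge1$ tickets and level $y$, and assume inductively that an outside leader is correct.

The honest plan earns $S$ per follower without an audit, and $gS$ in an audit. This is the largest possible payment for every outcome of the draw. A plan that computes in round 1 but submits a wrong answer with positive probability has the same computing cost. It loses at least $S$ in an audit with positive probability, so it is strictly worse.

A plan that does not compute in round 1 saves at most $c$, and all its $j$ answers in that round are wrong. Whatever it does in round 2, it loses at least $jS$ if $L\notin G$. If $L\in G$, it loses $gS$ whenever there is an audit.

For $y\le h$ the audit is certain, so the loss is at least $S>c$. For $y>h$, the advantage of the honest plan is at least
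$$\Delta=\pi(jS-c)+(1-\pi)(pgS-c).$$
If $\pi=1$, then $\Delta>0$. Otherwise, Lemma 1 and the choice of $\theta$ give
$$\pi(jS-c)\ge j\pi(S-c)\ge(1-\pi)\frac{(n-g)c}{n},$$
and hence
$$\Delta\ge(1-\pi)\,g\Big(pS-\frac cn\Big)>0 .$$
By induction, every group asked in round 1 is honest. In particular, the leader is correct.

A group first asked in round 2 knows that an audit is taking place. It earns $S$ for each correct answer and nothing for a wrong one. The honest plan is thus its only optimal plan, which proves (R1).

Never computing has nonnegative utility, since there are no fines. Honesty is strictly better at every first view, so (R2) holds strictly. ∎

### 3.4 Conditions on All Reliable Games

Suppose that the whole pool is one group. Every optimal strategy of that group is an NE, so (R1) implies that honest play is optimal. We compare it with deviations, using the same coins of the master in both runs.

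**Lemma 4.** *Every reliable mechanism has $\mathbf E[T]\ge c\nu\ge c$ and $\rho\ge c/(nD)$. If it has one round, then $\mathbf P(Z=1\mid N=m)\ge c/(mD)$ whenever $\mathbf P(N=m)>0$.*

*Proof.* For the first claim, take the partition into singletons and sum (R2) over all first views, weighted by their probabilities.

Now let the pool be one group that always returns the common wrong value. It saves $c$, and the master observes no difference unless it verifies. The group loses at most $nD$ if $Z=1$, and nothing otherwise. Hence $\rho nD\ge c$.

With one round, the group sees $N$ and can deviate only when $N=m$. Its loss upon verification is then at most $mD$. ∎

The next lemma shows that a cheap mechanism must spend about $c$ on rare runs with many workers. Let $T'\le T$ be the total payment, in the honest run, to workers asked after round 1.

**Lemma 5.** *For every reliable mechanism and every integer $K\ge2$,*
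$$\mathbf E[T'\mathbf 1_{N>K}]\ge c-\frac{2D\nu}{\ln K}-2DK^2\rho .$$

*Proof.* We have $\sum_j\mathbf P(N>j)\le\nu$ and $\sum_{j=K}^{K^2-1}1/j\ge\ln K$. So some integer $j\in[K,K^2)$ satisfies $j\,\mathbf P(N>j)\le\nu/\ln K$.

Let the pool be one group, and consider the following deviation. The group returns the common wrong value as long as at most $j$ workers have been asked, counting the current round. After that it computes and answers correctly. There are three cases, according to the honest run.

- If $N\le j$ and $Z=0$, the master observes no difference, and the group gains $c$.
- If round 1 has more than $j$ workers, the deviation coincides with honest play.
- Otherwise, honest play earns at most $T'\mathbf 1_{N>j}+jS-c$. The deviation submits at most $j$ wrong answers, so it earns at least $-jF-c$.

Let $u=\mathbf P(N>j)+\rho$. The deviation is not profitable, so
$$c(1-u)\le\mathbf E[T'\mathbf 1_{N>j}]+jDu .$$
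Since $c\le jD$, this gives $\mathbf E[T'\mathbf 1_{N>j}]\ge c-2jDu$. The lemma follows from $T'\ge0$ and the choice of $j$. ∎

### 3.5 Conditions on Oblivious Games

For oblivious mechanisms we can also bound the payments in runs with few workers. The reason is that, without verification, a correct answer shared by nobody looks the same as a private wrong value. In each such run, some worker therefore cannot be motivated by the others.

**Lemma 6.** *There is a constant $A=A(c,S,F)$ such that, for every reliable oblivious mechanism and all positive integers $K,R,\Lambda$,*
$$\mathbf E[T\mathbf 1_{N\le K}]\ge\frac{cS}{S-c}-A\Big(\frac\nu R+\frac{R\nu}{\Lambda}+2^\Lambda\Big(\rho+\frac\nu K\Big)\Big).$$

*Proof.* Fix a partition into at most $k$ groups. Call a first view *early* if it occurs in one of the first $R$ rounds and exactly one member of the group is asked in that round. Views of different groups are regarded as different.

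In a run, let $M\le k$ be the number of groups with an early first view. Let $N_G$ be the number of members of $G$ asked in the whole run, and let $X$ be the sum of $N_G-1$ over those $M$ groups. Call a run *clean* if $Z=0$, $N\le R$, and the asked workers lie in distinct groups. In a clean run, every asked group has an early first view. By obliviousness, none of these notions depends on the answers.

*Step 1: participation.* The $M$ groups together have $M+X$ asked members. Summing (R2) over the early views gives
$$c\,\mathbf E[M]\le\mathbf E[T\mathbf 1_{N\le K}]+S\,\mathbf E[(M+X)\mathbf 1_{N>K}]
\le\mathbf E[T\mathbf 1_{N\le K}]+\frac{kS\nu}{K}+S\,\mathbf E[X]. \tag{2}$$

*Step 2: uniqueness.* For a nonempty set $\mathcal B$ of early views, let $Q_{\mathcal B}$ be the event that the run is clean and all first views in it belong to $\mathcal B$. We claim that some view $I\in\mathcal B$, of some group $G$, satisfies
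$$c\,\mathbf P(I)\le\mathbf E\Big[\mathbf 1_I\big(S(1-\mathbf 1_{Q_{\mathcal B}})+FZ+2D(N_G-1)\big)\Big]. \tag{3}$$

Restrict the game by forbidding each group to compute in a round in which it has a first view in $\mathcal B$. The restricted game is finite, so it has a mixed NE $\sigma$. Under $\sigma$, wrong answers occur with positive probability. By (R1), $\sigma$ is not an NE of the full game. Hence some group $G$ has a pure strategy $\tau$ that does strictly better against $\sigma_{-G}$ than every restricted strategy.

Modify $\tau$ at each first view in $\mathcal B$ at which it computes at once. From such a view onward, never compute, and replace every correct answer by the private wrong value. The resulting strategy $\tau'$ is restricted, so it is strictly worse than $\tau$. Thus, at one of the modified views $I$, the conditional expected payment of $\tau$ exceeds that of $\tau'$ by more than $c$.

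We bound this payment difference in each run in which $I$ occurs.

- If $N_G\ge2$, it is at most $DN_G\le2D(N_G-1)$.
- If $N_G=1$, it is at most $S+FZ$.
- On $Q_{\mathcal B}$, it is zero. No other group answers correctly there, so $\tau$ and $\tau'$ produce the same pattern of equalities, and the master does not verify.

This proves (3).

Start with $\mathcal B$ equal to the set of all early views. Remove a view satisfying (3), repeat until $\mathcal B$ is empty, and add up the inequalities. Given a clean run, consider the first of its views to be removed. At that moment all its views are still in $\mathcal B$, so the run belongs to $Q_{\mathcal B}$. Consequently,
$$c\,\mathbf E[M]\le S\big(\mathbf E[M]-\mathbf P(\text{clean})\big)+kF\rho+2D\,\mathbf E[X].$$
Solving for $\mathbf E[M]$ and substituting in (2) gives
$$\mathbf E[T\mathbf 1_{N\le K}]\ge\frac{c}{S-c}\Big(S\,\mathbf P(\text{clean})-kF\rho-2D\,\mathbf E[X]\Big)-\frac{kS\nu}{K}-S\,\mathbf E[X]. \tag{4}$$

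*Step 3: a random partition.* The left side of (4) does not depend on the partition, so we may average over partitions. Choose $k$ uniformly from $\{2,4,\dots,2^\Lambda\}$. Give each worker an independent uniform color among $k$ colors, and let the groups be the nonempty color classes.

Fix the master's coins. An asked worker contributes to $X$ only if some earlier round, among the first $R$, contains exactly one worker of its color. For a round with $a$ workers and a given $k$, this has probability
$$\frac ak\Big(1-\frac1k\Big)^{a-1}\le\frac{2a}{k}e^{-a/k}\le2\min\Big\{\frac ak,\frac ka\Big\}.$$
The sum of the last expression over all powers of two $k$ is at most 8. Hence $\mathbf E[X]\le8R\nu/\Lambda$.

Two given workers share a color with probability $\mathbf E[1/k]\le1/\Lambda$. A run with $N\le R$ has at most $RN$ pairs of asked workers. Therefore
$$\mathbf P(\text{clean})\ge1-\rho-\frac\nu R-\frac{R\nu}{\Lambda}.$$
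Substituting these two bounds and $k\le2^\Lambda$ in the average of (4) proves the lemma. ∎

## 4 Algorithmic Mechanisms

We now apply the analysis to the contractor scenario. The payoffs $c,S,F,V$ are given, and the master chooses how to use the pool.

### 4.1 Contractor Scenario with One Round

By Lemma 4, a reliable one-round mechanism costs at least $\mathbf E[cN+cV/(ND)]$. This holds even if the number of workers is random and verification depends on the answers. Lemma 2 approaches $mc+cV/(mD)$ for $m=1$ and for every $m\ge S/(S-c)$. When $S\ge2c$, these are all the positive integers. This proves the following theorem.

**Theorem 7.** *Every reliable one-round mechanism costs at least*
$$\Phi=\min_{m\in\{1,\dots,n\}}\Big\{mc+\frac{cV}{m(S+F)}\Big\}\ \ge\ 2c\sqrt{\frac V{S+F}} .$$
*If some minimizer $m$ satisfies $m=1$ or $m\ge S/(S-c)$, then reliable oblivious one-round mechanisms come arbitrarily close to $\Phi$. This is always the case when $S\ge2c$.*

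For any fixed $S>c$, the condition on the minimizer also holds once $n$ and $V$ are large enough. For $S\ge2c$ and $n\ge2$, redundancy lowers the one-round cost exactly when $V>2(S+F)$.

### 4.2 Contractor Scenario with Several Rounds

Algorithm 1 runs the game of Section 3.3.

> **Algorithm 1: the two-round master.**
>
> 1. Make the draw of Section 3.1, with $\theta$ and $p$ as in Lemma 3.
> 2. Send the task to the leader and the followers, each with its own ticket, and collect their answers.
> 3. If there is no audit, pay $S$ to each follower who agrees with the leader, and accept the leader's answer.
> 4. If there is an audit, collect answers from all remaining workers and verify the leader's answer. If it is correct, accept it and pay $S$ to everyone who returned it.

The next theorem is our main result.

**Theorem 8.** *Let $S>c>0$, $n>c/(S-c)$ and $\varepsilon>0$. For suitable $\delta$ and $p$, Algorithm 1 is a reliable oblivious mechanism with at most two rounds and no fines. It verifies with probability at most $c/(nS)+\varepsilon$, and its expected cost is less than*
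$$c+\frac{cS}{S-c}+\frac{cV}{nS}.$$

*Proof.* Since $n>c/(S-c)$, we have $\theta\le1$ for small $\delta$. Lemma 3 then gives reliability for every $p\in(c/(nS),1)$. We have $\rho\le p+\delta$, and the cost is at most
$$(n-1)\theta S+(p+\delta)(nS+V).$$
As $\delta\to0$ and $p\to c/(nS)$, this tends to
$$\Big(1-\frac1n\Big)\frac{cS}{S-c}+c+\frac{cV}{nS},$$
which is strictly below the stated bound. ∎

The mechanism spends about $cS/(S-c)$ on ordinary runs and about $c$ on payments in audits. Lemmas 6 and 5 show that an oblivious mechanism can avoid neither expense when $V$ is large.

**Theorem 9.** *Fix $S>c>0$ and $F\ge0$. In the model of Section 2, the following hold for every pool size and every number of rounds. The implied constants depend only on $c,S,F$.*

*(i) Every reliable mechanism costs at least $c+cV/(n(S+F))$.*

*(ii) As $V\to\infty$, every reliable mechanism costs at least $2c-O(1/\log V)$.*

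*(iii) As $V\to\infty$, every reliable oblivious mechanism costs at least $C^*-O(1/\sqrt{\log V})$, where $C^*=c+cS/(S-c)$.*

*In particular, if $V\to\infty$ and $n/V\to\infty$, the optimal cost of reliable oblivious mechanisms tends to $C^*$, and two rounds suffice to reach this limit.*

*Proof.* Part (i) follows from Lemma 4.

For (ii) and (iii), we may assume that the cost is at most $C^*$, since $C^*>2c$. Then $\rho\le C^*/V$, and Lemma 4 gives $\nu\le C^*/c$. With $K=\lceil V^{1/3}\rceil$, Lemma 5 yields
$$\mathbf E[T'\mathbf 1_{N>K}]\ge c-O(1/\log V). \tag{5}$$

Take the partition into singletons and sum (R2) over the views of round 1. That round is nonempty, so $\mathbf E[T-T']\ge c$. Adding (5) proves (ii).

For (iii), apply Lemma 6 with the same $K$, with $\Lambda=\lceil\frac14\log_2V\rceil$, and with $R=\lceil\sqrt\Lambda\,\rceil$. Then $2^\Lambda(\rho+\nu/K)=O(V^{-1/12})$, so
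$$\mathbf E[T\mathbf 1_{N\le K}]\ge\frac{cS}{S-c}-O\big(1/\sqrt{\log V}\big).$$
Adding (5) proves (iii). The final statement follows from (iii) and Theorem 8. ∎

### 4.3 Computational Issues

A ticket has $O(\log(n/\delta))$ bits. Apart from verifying, the master only samples the draw and compares answers. It needs no estimate of the groups. As $\delta\to0$ and $p\to c/(nS)$, the expected number of workers asked by Algorithm 1 is at most $1+c/(S-c)+c/S+o(1)$.

The cost guarantee holds in expectation, and a single audit pays out $nS$. Some scale of this kind is unavoidable. By Theorem 9(i), bounded cost requires a pool of size $\Omega(V)$. By Lemma 5, it also requires an expected payment of $c-o(1)$ on runs with more than $V^{1/3}$ workers.

## 5 Conclusions

Redundancy is useful even when all workers may have the same owner. With private messages and a large enough pool, the expected cost of a reliable result falls from order $V$ to order $\sqrt V$ with one round, and to a constant with two. That constant is asymptotically optimal among oblivious mechanisms.

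Reacting to disagreements can save at most $C^*-2c=c^2/(S-c)$ in the limit, and we have not determined the exact saving. The exact one-round optimum also remains open when $S<2c$ and every minimizer in Theorem 7 lies strictly between 1 and $S/(S-c)$. Finally, our mechanisms rely on the master's commitment and on fully rational workers. It would be useful to know how the costs change when some workers are faulty or malicious.
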